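# Limits of Global Quaternion Attitude Synchronization with Rate-Servo Dynamics Under Directed Topologies

Claude

*Autonomous unpublished manuscript*

**Abstract**

The multiplicative quaternion protocol, with a fixed rule for the initial quaternion signs, is known to synchronize kinematic rigid bodies from all initial attitudes on every quasi-strongly connected digraph. We determine how much of this result survives when the commanded angular velocity is delivered by a stable finite-dimensional rate servo with unit static gain. For identical linear servos that start at rest, global synchronization holds on all such digraphs with weighted in-degrees at most $d$ if and only if the servo is an isotropic first-order lag with time constant at most $1/(4d)$. In every other case, some digraph in this class has an open set of initial attitudes from which the bodies do not synchronize. For smooth nonlinear servos, isotropy of the linearization is still necessary. In particular, the proportional-derivative torque law with scalar gains fails on some digraph for every non-spherical inertia and every damping gain.

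## I. Introduction

Attitude protocols for spacecraft formations are often designed in two stages. A kinematic protocol prescribes the angular velocities, and an inner loop on each body, called here the *rate servo*, produces the torque that tracks them. Local stability on a given network survives a sufficiently fast inner loop. Global guarantees are more delicate.

In [1], Zhang, Meng, and Zhang prove that the protocol based on multiplicative quaternion errors synchronizes kinematic bodies from all initial attitudes if and only if the topology is quasi-strongly connected. The initial quaternion signs are chosen lexicographically. This places any finite group in an open hemisphere of $\mathbb S^3$, where convergence results for sphere consensus apply [2], [3]. Remark 6 of [1] suggests that the dynamics can be included by backstepping or dynamic surface control. However, the initial quaternions can be arbitrarily close to the boundary of the hemisphere, so there is no margin for tracking errors.

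Existing results with inertia mainly give sufficient conditions. In [4], an inertial sphere model with all-to-all coupling is studied. In [5], oscillators on the circle are synchronized over strongly connected digraphs when the inertia is small. In [6], the regime in which inertia times coupling is at most $1/4$ is used to analyze all-to-all oscillators on the circle. In [7], global attitude synchronization with torques is obtained by a different, hybrid protocol on undirected trees.

Leaving the hemisphere need not cause failure on a set of positive measure, since kinematic consensus on $\mathbb S^3$ is almost global on connected undirected graphs [8]. For digraphs, attracting non-consensus motions of a discrete-time protocol on $\mathbb S^1$ and $\mathbb S^2$ were recently constructed in [9]. That work does not establish attraction on $\mathbb S^3$ or treat initial states that obey a sign rule.

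Motivated by these gaps, we ask which servos preserve the theorem of [1]. All servos below are smooth, finite-dimensional, and stable, with unit static gain. The contributions are as follows.

1) Bodies that start at rest and behave as first-order lags synchronize globally on every quasi-strongly connected digraph, provided that $4\tau_id_i\le1$. Here $\tau_i$ is the time constant and $d_i$ the weighted in-degree. The constant is sharp (Theorems 1 and 2).

2) No other linear servo that starts at rest has this property, however small the bound on the weights. Neither does any nonlinear servo with an anisotropic linearization (Theorems 3 and 4).

3) Each of these failures occurs in a network of identical bodies and on an open set of initial attitudes. Thus even almost global synchronization is lost.

To our knowledge, neither the sharp threshold nor the classification was previously known.

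Section II gives preliminaries and Section III formulates the problem. Section IV proves sufficiency. Section V constructs failing networks, and Section VI classifies the servos. Section VII treats three torque laws, and Section VIII concludes.

*Notations:* Quaternions are identified with $\mathbb R^4$ and pure quaternions with $\mathbb R^3$. The conjugate of $x$ is $\bar x$, and its vector part is $\operatorname{Im}x$. The Euclidean norm is $|\cdot|$, and the inner product is $\langle x,y\rangle$ or $x\cdot y$. For $x\in\mathbb S^3$, let $P_x=I-xx^{\mathrm T}$ and $H_x=\{y\in\mathbb S^3:\langle x,y\rangle>0\}$. The matrix of $c\times(\cdot)$ is $c^\times$. A matrix is *scalar* if it is a multiple of $I$. A hat denotes the Laplace transform. The positive constants $K$ and $\alpha$ may change from line to line.

## II. Preliminaries

### A. Graph theory

A topology on $N$ bodies is given by weights $a_{ij}\ge0$ with $a_{ii}=0$. If $a_{ij}>0$, there is an edge from $j$ to $i$, and we say that $i$ *listens to* $j$. The degree of $i$ is $d_i=\sum_ja_{ij}$. The topology is quasi-strongly connected if some node, called a root, has a path to every other node.

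**Lemma 1** [10]. *Let $\dot\gamma_i=\sum_jb_{ij}(t)(\gamma_j-\gamma_i)$, where the $b_{ij}$ are continuous, bounded, and nonnegative. If they have a positive lower bound on the edges of a fixed quasi-strongly connected digraph, then all $\gamma_i$ converge exponentially to a common limit.*

### B. Attitude kinematics

Body $i$ has quaternion $x_i=\varepsilon_i+q_i\in\mathbb S^3$, with $q_i=\operatorname{Im}x_i$, and body-frame angular velocity $\omega_i=2w_i$. The kinematics and the command are

$$\dot x_i=x_iw_i,\qquad u_i=\operatorname{Im}(\bar x_iy_i),\qquad y_i=\sum_ja_{ij}x_j.\tag{1}$$

The choice $w_i=u_i$ is the protocol of [1] with weights $2a_{ij}$. It gives the *ideal* equations

$$\dot x_i=P_{x_i}y_i.\tag{2}$$

The *sign rule* of [1] represents each initial attitude by the quaternion for which the first nonzero entry of $(\varepsilon,q^{(3)},q^{(2)},q^{(1)})$ is positive. Multiplying all $x_i$ on the left by one unit quaternion leaves the commands unchanged.

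We also use the following consequence of Lyapunov's indirect method and continuous dependence [11].

**Lemma 2.** *Let a smooth family of differential equations have a common equilibrium. Suppose that, at one parameter value, its Jacobian is Hurwitz and a given solution converges to it. Then all solutions with nearby parameters and initial states converge to it, with a common bound $Ke^{-\alpha t}$.*

## III. Problem formulation

Each body carries a copy of the servo

$$\dot z=f(z,u),\qquad w=h(z,u),\qquad z(0)=\zeta(u(0)),\tag{3}$$

where $z$ is finite-dimensional, and $f,h,\zeta$ are smooth and vanish at the origin. This model includes Euler's equations together with the torque controller. Its linearization is

$$\dot z=Az+Bu,\qquad w=Cz+Du,\qquad z(0)=Eu(0).\tag{4}$$

Let $\mathcal G$ be the map $u\mapsto w$ defined by (4). With $G(s)=D+C(sI-A)^{-1}B$ and $X(t)=Ce^{At}E$, we have $\widehat{\mathcal Gu}=G\hat u+\hat Xu(0)$. Throughout, we assume that

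$$A\text{ is Hurwitz},\qquad G(0)=I.\tag{5}$$

The servo is *linear* if (3) equals (4). It *starts at rest* if $w(0)=0$ for every input. It is a *lag* with time constant $\tau>0$ if, for every input,

$$\tau\dot w+w=u,\qquad w(0)=0.\tag{6}$$

Fix $d>0$, and consider all quasi-strongly connected topologies with $\max_id_i\le d$, initialized by the sign rule.

- The servo is **$d$-synchronizing** if $|x_i-x_j|\to0$ for all $i,j$, on every such topology and from all initial attitudes.
- The servo is **$d$-failing** if some such topology has a nonempty open set of initial attitudes in $\mathrm{SO}(3)^N$ from which the solution exists for all time and $\limsup_{t\to\infty}|\langle x_i,x_j\rangle|<1$ for some $i,j$.

Failure thus means that two physical attitudes stay apart, which is stronger than a disagreement of quaternion signs.

**Lemma 3.** *There are $\delta_0,\alpha,K>0$, depending only on the servo, such that the following hold for $0<\delta\le\delta_0$ and every $C^1$ input with $|u|\le\delta$.*

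*1) If $|u|\le\delta e^{-\alpha't}$ with $0\le\alpha'\le\alpha$, then $|z|+|w|\le K\delta e^{-\alpha't}$ and $|w-\mathcal Gu|\le K\delta^2e^{-\alpha't}$. If $u\to0$, then $z\to0$.*

*2) For all $t\ge0$,*

$$|w(t)-u(t)|\le K\Big(e^{-\alpha t}|u(0)|+\delta|u(t)|+\int_0^te^{-\alpha(t-s)}\big(|\dot u|+\delta|u|\big)\,ds\Big).\tag{7}$$

*Proof.* Choose a quadratic norm in which $\dot z=Az$ contracts at rate $3\alpha$. Near the origin, $\frac d{dt}\|z\|\le-2\alpha\|z\|+K|u|$, which gives the claims on $z$ and $w$. The difference between (3) and (4) is driven by quadratic remainders, which gives the bound on $w-\mathcal Gu$.

For 2), put $\tilde z=z+A^{-1}Bu$. By (5),

$$\dot{\tilde z}=A\tilde z+A^{-1}B\dot u+R_1,\qquad w-u=C\tilde z+R_2,$$

where $|R_1|+|R_2|\le K\delta(|\tilde z|+|u|)$ and $|\tilde z(0)|\le K|u(0)|$. The same contraction estimate yields (7). □

## IV. Synchronization with first-order lags

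Writing a damped second-order agent as two first-order agents is a familiar device in linear consensus. On the sphere, the centripetal term has the wrong sign for this device. We compensate for it with a speed-dependent coefficient.

**Lemma 4.** *Let a body obey (1) and (6), with continuous $y$, $|y|\le d$, and $4\tau d\le1$. Put*

$$m=\tau|w|,\qquad p=\tau\dot x+(\tfrac12-m^2)x,\qquad\tilde x=p/|p|.$$

*Then $\frac12\le|p|\le1$ and $\tilde x(0)=x(0)$. Moreover, for a bounded continuous function $c\ge0$,*

$$\dot x=\frac{|p|}{\tau}P_x\tilde x,\qquad\dot{\tilde x}=\frac1{|p|}P_{\tilde x}(y+cx).\tag{8}$$

*Proof.* Since $|u|\le d$ and $w(0)=0$, we have $|w|\le d$ and $m\le\frac14$. Also $|p|^2=\frac14+m^4$. The first equation of (8) follows from $\dot x\perp x$.

Differentiating $\dot x=xw$ and using $xu=P_xy$ gives

$$\tau\ddot x+\dot x=y-(\langle x,y\rangle+\tau|w|^2)x.$$

Let $b=\frac12-m^2$, so that $\tau\dot b=2m^2-2\tau^2w\cdot u$. Then $\dot p=y+cx-(1-b)p/\tau$, where

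$$\tau c=b(1-b)+\tau\dot b-\tau\langle x,y\rangle-m^2=\tfrac14+m^2-m^4-\tau\big(\langle x,y\rangle+2\tau w\cdot u\big).$$

This proves the second equation of (8). Since $\langle x,y\rangle^2+|u|^2=|y|^2\le d^2$, the Cauchy–Schwarz inequality gives

$$\tau c\ge\tfrac14+m^2-m^4-\tfrac14\sqrt{1+4m^2}\ge\tfrac12m^2-m^4\ge0.\qquad\square$$

**Theorem 1.** *Let the topology be quasi-strongly connected, and let body $i$ be a lag with $4\tau_id_i\le1$. If the initial quaternions lie in an open hemisphere, they remain in it and converge exponentially to a common limit. In particular, under the sign rule, synchronization is achieved from all initial attitudes.*

*Proof.* By (8), the $2N$ points $x_i,\tilde x_i$, relabeled as $v_a$, satisfy $\dot v_a=\sum_bc_{ab}(t)P_{v_a}v_b$ with bounded continuous $c_{ab}\ge0$. The weights have a positive lower bound on the edges $\tilde x_i\to x_i$, and on the edges $x_j\to\tilde x_i$ with $a_{ij}>0$. If $i$ is a root of the topology, then $\tilde x_i$ is a root for these edges.

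Let the hemisphere be $H_n$, and put $h_a=\langle n,v_a\rangle$. If $h_a$ is minimal and positive, then $\dot h_a\ge\sum_bc_{ab}(h_b-h_a)\ge0$. Hence $\min_ah_a$ does not decrease. The gnomonic coordinates $\gamma_a=v_a/h_a$ (cf. [3]) obey

$$\dot\gamma_a=\sum_bc_{ab}\frac{h_b}{h_a}(\gamma_b-\gamma_a),$$

so Lemma 1 proves convergence.

Finally, finitely many quaternions chosen by the sign rule have positive inner product with $(1,\epsilon^3,\epsilon^2,\epsilon)$ for all small $\epsilon>0$. □

## V. Construction of failing networks

We first show that a root outside the hemisphere can keep a network of followers apart forever. We then give a criterion under which the servo carries the root outside.

### A. Followers that do not synchronize

Let $r^*=(r_0^*,\dots,r_4^*)\in(\mathbb S^3)^5$ positively span $\mathbb R^4$. Define *circuit maps* of $r=(r_0,\dots,r_4)$ recursively. Each coordinate $r_i$ is a circuit map. If $T_1,\dots,T_k$ are circuit maps and $b_j>0$, then so is the *gate*

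$$\sum_jb_jT_j\Big/\Big|\sum_jb_jT_j\Big|,$$

provided that its denominator is nonzero at $r^*$. Circuit maps are smooth and $\mathrm{SO}(4)$-equivariant near the orbit of $r^*$.

**Lemma 5.** *Let $W$ be a subspace of the tangent space at $r^*$ that contains no nonzero vector $(\Omega r_0^*,\dots,\Omega r_4^*)$ with $\Omega$ skew-symmetric. For every $y\in\mathbb S^3$, there is a circuit map $T$ with $T(r^*)=y$ and $DT(r^*)|_W=0$.*

*Proof.* Let $\mathcal K\subset\mathbb R^4\times\operatorname{Hom}(W,\mathbb R^4)$ be the convex cone generated by the pairs $(T(r^*),DT(r^*)|_W)$ of all circuit maps. It projects onto $\mathbb R^4$. If $(y,Y)\in\mathcal K$ and $|y|=1$, one more gate produces a circuit map with the pair $(y,P_yY)$. It therefore suffices to show that the cone $\mathcal K_0=\{Y:(0,Y)\in\mathcal K\}$ is the whole space. Let $\mathcal M$ be its closure.

Take $Y\in\mathcal K_0$, a unit vector $y$, and pairs $(\pm y,Y_\pm)\in\mathcal K$. For every $t>0$, we have $P_y(Y_++tY)+Y_-\in\mathcal K_0$. Dividing by $t$ and letting $t\to\infty$ shows that $P_y\mathcal M\subset\mathcal M$.

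The matrix $yy^{\mathrm T}$ is a product of three such projections. Multiplying these rank-one matrices along a chain of unit vectors from $y$ to $y'$, with positive consecutive inner products, gives a positive multiple of $y'y^{\mathrm T}$. Every matrix is a nonnegative combination of matrices $y'y^{\mathrm T}$. Hence $\mathcal M$ is a linear space closed under left multiplication by all matrices. It thus consists of all maps that vanish on the common kernel $W_0$ of its elements.

Let $\xi\in W_0$, and set $\Omega y=Y\xi$ whenever $(y,Y)\in\mathcal K$. This is well defined, because $(Y+Y_-)\xi=0$ for any $(-y,Y_-)\in\mathcal K$. The map $\Omega$ is additive and positively homogeneous, hence linear. It is skew-symmetric, because $\Omega y=P_y\Omega y$ for unit $y$. The coordinate maps give $\xi_i=\Omega r_i^*$, so $\xi=0$.

Thus the convex set $\mathcal K_0$ is dense in a finite-dimensional space, and so it equals that space. □

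**Lemma 6.** *Let $n,\ell\in\mathbb S^3$ with $\langle n,\ell\rangle<0$. There are a topology with a root $0$ that listens to nobody, an open set $\mathcal U$ of network states, and $t_1,\kappa>0$ with the following properties.*

*1) Some solution of (2) with $x_0=\ell$, and with all other initial states in $H_n$, lies in $\mathcal U$ at time $t_1$.*

*2) Every $C^1$ motion that starts in $\mathcal U$ and satisfies $|\dot x_i-P_{x_i}y_i|\le\kappa$ for all $i$, including the root, remains in $\mathcal U$.*

*3) $\sup_{\mathcal U}|\langle x_0,x_1\rangle|<1$.*

*Proof.* **Step 1): The network.** Put $r_0^*=\ell$. Choose a basis $r_1^*,\dots,r_4^*\in H_n$ whose cone contains $-\ell$ in its interior. These five vectors positively span $\mathbb R^4$, and any four are independent.

For $r$ near the orbit of $r^*$, let $Q(r)\in\mathrm{SO}(4)$ carry the Gram–Schmidt frame of $r_0^*,\dots,r_3^*$ to that of $r_0,\dots,r_3$. Define the shape error

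$$e(r)=Q(r)^{\mathrm T}r-r^*.$$

It is invariant under common rotations, and $e_0=0$. Since $Q(Rr^*)=R$ for $R\in\mathrm{SO}(4)$, the slice $\{Q=I\}$ is a manifold near $r^*$, and its tangent space $W$ satisfies the hypothesis of Lemma 5. Choose gates $T_1,\dots,T_4$ with $T_i(r^*)=r_i^*$ and $DT_i(r^*)|_W=0$.

Bodies $0,\dots,4$ have states $r_0,\dots,r_4$. Add one body for each gate used in $T_1,\dots,T_4$, listening to its inputs with the weights $b_j$. Number the gates $1,\dots,M$ so that each uses only coordinates and earlier gates. Body $i\in\{1,\dots,4\}$ listens to the body of $T_i$ with weight $\gamma\le1$, and to the root with weight $\gamma^2$. Put $\kappa=\gamma^2$.

**Step 2): The invariant set.** Let $\theta_j$ be the angle between the body of gate $j$ and the value of that gate at $r$. On the slice, $e=r-r^*$, and Taylor's formula gives

$$P_{r_i}T_i(r)=-e_i+O(|e|^2),\qquad De(r)[e]=e+O(|e|^2).$$

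Also $|\dot r|\le K\gamma$, and the gate denominators are bounded away from zero. By rotation invariance, any motion as in 2) satisfies, for small $|e|$,

$$\frac{d|e|}{dt}\le\gamma\big(-|e|+K|e|^2+K\max_j\theta_j+K\gamma\big),\qquad\dot\theta_j\le-\frac{\sin\theta_j}K+K\Big(\gamma+\sum_{l<j}\theta_l\Big),$$

where $K$ is independent of $\gamma$.

Choose positive numbers $\rho,\rho_M,\dots,\rho_1$ in this order, each sufficiently small compared with the previous ones. Let

$$\mathcal U=\{|e|<\rho,\ \theta_j<\rho_j\text{ for all }j\}.$$

For all small $\gamma$, the relevant derivative is negative on each boundary face. This proves 2), and 3) holds for small $\rho$.

**Step 3): Entering the set.** First take $\gamma=0$ and $r=r^*$. Suppose that the input $y(t)$ of a gate body converges to $y_\infty\ne0$. Then $\frac d{dt}\langle x,y_\infty\rangle=|P_xy_\infty|^2+o(1)$, so $x\to\pm y_\infty/|y_\infty|$. Two solutions with this input satisfy

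$$\tfrac d{dt}|x-x'|^2=-\langle y,x+x'\rangle|x-x'|^2,$$

so at most one initial state leads to the minus sign.

By induction, the gate bodies can be started in $H_n$ so that all $\theta_j\to0$. The state then lies in $\mathcal U$ at some time $t_1>0$. Since $\mathcal U$ does not depend on $\gamma$, this remains true for small $\gamma>0$. □

### B. Moving the root out of the hemisphere

Define

$$\mathcal A_a=\begin{bmatrix}aD&C\\aB&A\end{bmatrix}.$$

Then $\mathcal A_{-a}$ is the Jacobian, at synchronization, of a body that follows a stationary neighbor with weight $a$.

A *witness* consists of an acyclic topology with degrees at most $d$ and root $x_0\equiv1$, a unit vector $n\in\mathbb R^3$, and a solution of (1) and (3) such that:

- w1) $\langle n,x_i(0)\rangle\ge0$ for all $i$;
- w2) $(x_i,z_i)\to(1,0)$ and $\mathcal A_{-d_i}$ is Hurwitz for all $i\ne0$;
- w3) $\int_0^\infty n\cdot\mathcal Gq_k\,dt<0$ for some body $k$.

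The sign rule is not imposed on a witness.

**Lemma 7.** *If a witness exists, the servo is $d$-failing.*

*Proof.* **Step 1): Weak feedback.** Let the root listen to body $k$ with a small weight $\epsilon$. The variables $\bar x_0x_i$ and $z_i$ satisfy a closed system with the equilibrium $(1,0)$. At $\epsilon=0$, its Jacobian is block triangular with diagonal blocks $A$ and $\mathcal A_{-d_i}$.

By Lemma 2, the convergence is exponential, uniformly for small $\epsilon$ and nearby initial attitudes. Since $u_0=\epsilon\operatorname{Im}(\bar x_0x_k)$, Lemma 3 and dominated convergence give

$$\ell:=\lim_{t\to\infty}x_0(t)=1+\epsilon\int_0^\infty\mathcal Gq_k\,dt+o(\epsilon),$$

where $q_k$ belongs to the original solution. Fix $\epsilon$ with $\langle n,\ell\rangle<0$. The limit $\ell$ depends continuously on the initial attitudes. We may therefore perturb them all into $H_n$ while keeping this inequality.

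**Step 2): Slow followers.** Attach the followers of Lemma 6 to the root, with all their weights multiplied by a small $\nu>0$. Equip them with the servo. They do not influence the earlier bodies.

For each follower, Lemma 3 gives $|u|+|w|\le K\nu$. Hence $|\dot u|\le K\nu(\nu+e^{-\alpha t})$. After decreasing $\alpha$, (7) gives

$$|w-u|\le K\nu(\nu+e^{-\alpha t}).$$

In the time $s=\nu t$, the followers thus obey (2), with the weights of Lemma 6, up to errors $K(\nu+e^{-\alpha s/\nu})$. The root is within $Ke^{-\alpha s/\nu}$ of $\ell$, and its speed is at most $K\nu^{-1}e^{-\alpha s/\nu}$.

For small $\nu$, Grönwall's inequality places the state in $\mathcal U$ at $s=t_1$. All later velocity errors are below $\kappa$, so the state remains in $\mathcal U$. The velocity bounds are uniform for nearby initial attitudes, and the state at time $t_1/\nu$ depends continuously on them. The conclusion therefore holds on an open set of initial quaternions in $H_n$.

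**Step 3): The sign rule.** Multiply all quaternions on the left by $\bar n$. The initial scalar parts become positive, so these are the quaternions that the sign rule selects. The whole topology has root $0$ and degrees at most $d$. □

### C. Underdamped lags

**Theorem 2.** *A lag with $4\tau d>1$ is $d$-failing.*

*Proof.* For a lag, $\mathcal A_{-a}$ is Hurwitz for all $a>0$, and $\int_0^\infty\mathcal Gq=\int_0^\infty q$. We construct a witness with four bodies and $n=\mathbf k$, where $\mathbf i,\mathbf j,\mathbf k$ are the quaternion units.

**Step 1): The network.** Bodies 1 and 2 listen to the root with weight $1/(4\tau)$. Their states are $\cos\vartheta\pm\mathbf i\sin\vartheta$, with $\vartheta(0)=\vartheta_0\in[\pi/2,\pi)$.

By Theorem 1, $x_1$ stays in every open hemisphere containing $1$ and $x_1(0)$. Hence $0\le\vartheta\le\vartheta_0$, and $\vartheta\to0$ exponentially. The equation $\tau\ddot\vartheta+\dot\vartheta=-\sin\vartheta/(4\tau)$ then gives $\dot\vartheta<0$ for $t>0$. Let $t_*$ be the time at which $\vartheta=\pi/2$. It depends continuously on $\vartheta_0$.

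Body 3 listens to bodies 1 and 2 with weight $d/2$ each. Writing $x_3=-\cos\psi+\mathbf k\sin\psi$ and $b=d\cos\vartheta$, we obtain

$$\tau\ddot\psi+\dot\psi=b(t)\sin\psi,\qquad\psi(0)=\delta>0,\quad\dot\psi(0)=0.\tag{9}$$

Condition w1) holds for small $\delta$.

**Step 2): Timing the overshoot.** Let $\tau\ddot\Psi+\dot\Psi=b\Psi$, with $\Psi(0)=1$ and $\dot\Psi(0)=0$. Let $\Theta$ be the continuous argument of $(\Psi,-\dot\Psi)$, with $\Theta(0)=0$. At every zero of $\Psi$, we have $\dot\Theta=1$.

As $\vartheta_0\to\pi$, we have $t_*\to\infty$, and $b\to-d$ on bounded time intervals. The limiting equation oscillates because $4\tau d>1$, so $\Theta(t_*)\to\infty$. At $\vartheta_0=\pi/2$, we have $\Theta(t_*)=0$. Fix $\vartheta_0$ with $\Theta(t_*)=3\pi/4$. For small $\delta$, both $\psi(t_*)$ and $\dot\psi(t_*)$ are then negative and $O(\delta)$.

**Step 3): The limit.** After $t_*$, the function $b$ is positive and increasing, and $\dot\psi<0$ as long as $\psi\in(-\pi,0)$. By (9), $\psi$ crosses $[-\pi/2,-\pi/4]$, and the duration of the crossing is bounded independently of small $\delta$.

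For $t>t_*$, the energy $V=\tau\dot\psi^2/(2b)+\cos\psi$ satisfies $\dot V\le-\dot\psi^2/d$. By the Cauchy–Schwarz inequality, the crossing decreases $V$ by at least a fixed amount. Since $V(t_*+1)=1+O(\delta^2)$, we have $V<1$ after the crossing. This confines $\psi$ to a compact subset of $(-2\pi,0)$. Barbalat's lemma gives $\dot\psi,\ddot\psi\to0$, so $\psi\to-\pi$. This proves w2).

Integrating (9) gives

$$d\int_0^\infty\sin\psi\,dt=-\pi-\delta+\int_0^\infty(d-b)\sin\psi\,dt.$$

The function $d-b$ is integrable, and $\psi\to0$ pointwise as $\delta\to0$. The last integral therefore tends to zero, and w3) holds for small $\delta$. Lemma 7 completes the proof. □

**Remark 1.** *Linearization does not detect this threshold. If $\tau d\le1/2$, then $|\tau s^2+s+d|>d$ at every nonzero point of the imaginary axis. By the maximum principle, the same holds in the open right half-plane. Every Laplacian eigenvalue satisfies $|\lambda-d|\le d$, so all modes $\tau s^2+s+\lambda=0$ with $\lambda\ne0$ are stable. For $1/4<\tau d\le1/2$, the synchronized states of the failing network are thus locally exponentially attracting.*

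## VI. Classification of the servos

Throughout this section, the weights are small compared with the servo bandwidth.

### A. Slow modes

The matrix $\mathcal A_0$ has a semisimple triple eigenvalue zero, and its other eigenvalues are those of $A$. Its right kernel is spanned by the columns of $[I\ \ 0]^{\mathrm T}$, and its left kernel by the rows of $[I\ \ {-CA^{-1}}]$. For small $a$, the corresponding spectral projection of $\mathcal A_a$ is analytic in $a$. By (5), the reduced matrix is $a(D-CA^{-1}B)+O(a^2)=aI+O(a^2)$.

Call a function of $t$ *fast* if it is analytic in the small complex weight parameters and uniformly bounded by $Ke^{-\alpha t}$. Let $\Phi_a$ solve $\dot\Phi_a=-a\mathcal G\Phi_a$ with $\Phi_a(0)=I$. The spectral decomposition gives analytic matrices $R_a,S_a=aI+O(a^2)$, $M_a=I+O(a)$, and $L_a$ such that

$$\Phi_a(t)=e^{-R_at}M_a+\text{fast},\qquad[I\ \ L_a]\,\mathcal A_a=S_a\,[I\ \ L_a].\tag{10}$$

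In particular, $\mathcal A_{-a}$ is Hurwitz for small $a>0$, and $\Phi_a$ is bounded uniformly in $t$ and in such $a$.

Write $G(s)=\sum_kG_ks^k$. The operator $\mathcal G$ preserves fast functions. For a constant matrix $Y$, substitution into (4) gives

$$\mathcal G[Ye^{-R_at}]=\sum_kG_kY(-R_a)^ke^{-R_at}+\text{fast}.\tag{11}$$

For small $\sigma>0$ and bounded continuous $F$, consider

$$\dot\eta=\sigma\mathcal G\eta-F.\tag{12}$$

If $z$ is the state of (4) with input $\sigma\eta$, then $\frac d{dt}(\eta+L_\sigma z)=S_\sigma(\eta+L_\sigma z)-F$. The remaining modes are stable. Hence $\eta$ is bounded if and only if

$$\eta(0)=\mathcal L_\sigma[F]:=(I+\sigma L_\sigma E)^{-1}\int_0^\infty e^{-S_\sigma t}F(t)\,dt.\tag{13}$$

### B. Detecting motion out of a great sphere

Consider the chain $0\to1\to2$, with $x_0\equiv1$, $a_{10}=\lambda$, and $a_{21}=\mu$. An additional body started near $-1$ can amplify a small departure of this chain from a great sphere.

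**Lemma 8.** *Suppose that the servo is not $d$-failing. There is $a_0\in(0,d]$ such that the following holds for all $\lambda,\mu,\sigma\in(0,a_0)$ and all unit $n\in\mathbb R^3$. If a solution of the chain satisfies $n\cdot q_j(0)=0$ and $(x_j,z_j)\to(1,0)$ for $j=1,2$, then $n\cdot\mathcal L_\sigma[\mathcal Gq_j]=0$ for $j=1,2$.*

*Proof.* Suppose that this quantity is nonzero for some $j$. Replacing $n$ by $-n$ if necessary, assume that it is negative. Add a body $x$ that listens to the root with weight $\sigma-\beta$ and to body $j$ with weight $\beta$, where

$$0<\beta\Lambda\le\sigma,\qquad\Lambda=2+\int_0^\infty(|x_j-1|+|\dot x_j|)\,dt<\infty.$$

We choose $x(0)$ so as to obtain a witness. In this proof, $K$ depends only on the servo.

**Step 1): Total tracking error.** Let $\theta\in[0,\pi]$ be the angle between $x$ and $1$. Put

$$\Sigma_T=\sigma\int_0^T\sin\theta\,dt,\qquad\Delta_T=\int_0^T|\dot x-\sigma P_x1|\,dt.$$

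The command of the new body satisfies

$$|u|\le\sigma,\qquad|u|\le\sigma\sin\theta+\beta|x_j-1|,\qquad|\dot u|\le\sigma|u|+\sigma|w-u|+\beta|\dot x_j|.$$

Integrate (7) with $\delta=\sigma$, and absorb the term $K\sigma\int|w-u|$ into the left side. Since $|\dot x-\sigma P_x1|\le|w-u|+\beta|x_j-1|$, we obtain

$$\Delta_T\le K\big(\sigma\sin\theta(0)+\sigma\Sigma_T+\beta\Lambda\big).\tag{14}$$

For $t\le t'\le T$, we also have

$$\Big|\theta(t')-\theta(t)+\sigma\int_t^{t'}\sin\theta\,ds\Big|\le\Delta_T.\tag{15}$$

Thus $\Sigma_T\le\pi+\Delta_T$. For small $a_0$, it follows that $\Delta_\infty\le K\sigma\le\pi/4$ for every $x(0)$. Consequently $\theta$ converges, and its limit is $0$ or $\pi$.

**Step 2): The initial attitude.** The map $x(0)\mapsto x(T)$ of $\mathbb S^3$ is homotopic to the identity, so it is onto. For each $T$, choose a solution $x^T$ with $x^T(T)=-n$. By (15), it has $\theta\ge\pi/4$ before $T$ and $\theta\le3\pi/4$ after $T$. Hence $x^T\to1$, and w2) follows from Lemma 3.

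Let $x^\infty(0)$ be a limit point of $x^T(0)$ as $T\to\infty$. The solution $x^\infty$ has $\theta\ge\pi/4$ at all times, so $\theta\to\pi$. For this solution, (15) gives $\pi-\theta(0)+\Sigma_\infty\le\Delta_\infty$. Then (14) gives $\Delta_\infty\le K\beta\Lambda$, and (15) gives $\sup_t(\pi-\theta)\le K\beta\Lambda$.

Put $\eta=-\operatorname{Im}x^\infty$. As $\beta\to0$, equation (1) and Lemma 3 yield, uniformly in $t$,

$$u=\sigma\eta-\beta q_j+O(\beta^2),\qquad\dot\eta=\sigma\mathcal G\eta-\beta\mathcal Gq_j+O(\beta^2).$$

By (13),

$$\langle n,x^\infty(0)\rangle=-\beta\,n\cdot\mathcal L_\sigma[\mathcal Gq_j]+O(\beta^2)>0$$

for small $\beta$. Fix such a $\beta$, and then $T\ge3/\sigma$ with $\langle n,x^T(0)\rangle>0$. Condition w1) holds for $x^T$.

**Step 3): The integral.** Put $s=\sigma(t-T)$ and $q=\operatorname{Im}x^T$. The solution of $\dot x=\sigma P_x1$ through $-n$ at time $T$ is $\tanh s-n\operatorname{sech}s$. On $|s|\le3$, Grönwall's inequality shows that $x^T$ differs from it by at most $K\Delta_\infty$. Outside this interval, (15) bounds $\sigma\int\sin\theta\,dt$ by $4\arctan e^{-3}+K\Delta_\infty$. Therefore

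$$\sigma\int_0^\infty n\cdot q\,dt\le-\pi+8\arctan e^{-3}+K\sigma\le-2$$

for small $a_0$. Integrating (4) gives $\int_0^\infty\mathcal Gq=\int_0^\infty q-CA^{-1}Eq(0)$. Thus w3) holds once $a_0\|CA^{-1}E\|<2$.

All restrictions on $a_0$ depend only on the servo and on $d$. By Lemma 7 the servo is $d$-failing, a contradiction. □

For a bounded continuous input $\delta\phi+\delta^2\phi'$, the response of (3) is

$$\delta\mathcal G\phi+\delta^2\big(\mathcal G\phi'+\mathcal H(\phi,\phi)\big)+O(\delta^3),$$

uniformly in $t$. This follows from the implicit function theorem, applied to the variation-of-constants formula in the space of bounded continuous functions. The operator $\mathcal H$ is bounded, symmetric, and bilinear, and it vanishes for a linear servo.

**Lemma 9.** *Suppose that the servo is not $d$-failing. Let $\lambda,\mu,\sigma\in(0,a_0)$ and $c,c'\perp n$. Put $\xi=\Phi_\lambda c+\Phi_\mu c'$ and $\phi=-\lambda\Phi_\lambda c-\mu\Phi_\mu c'$. Then*

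$$n\cdot\mathcal L_\sigma\big[\xi\times\mathcal G\phi-\mathcal G(\xi\times\phi)+\mathcal H(\phi,\phi)\big]=0.\tag{16}$$

*Proof.* Start the chain near $1$, with $q_1(0)=\delta(1-\lambda/\mu)c$ and $q_2(0)=\delta(c+c')$. Its Jacobian is Hurwitz, so $q_j=\delta\xi_j+\delta^2b_j+O(\delta^3)$ uniformly in $t$. Lemma 8 gives $n\cdot\mathcal L_\sigma[\mathcal Gb_j]=0$.

Write $a_1=\lambda$, $a_2=\mu$, and $\xi_0=b_0=0$. By (1),

$$\dot q_j=w_j+q_j\times w_j+O(\delta^3),\qquad u_j=a_j(q_{j-1}-q_j-q_j\times q_{j-1})+O(\delta^3).$$

At first order, $\dot\xi_j=\mathcal G\phi_j$, where $\phi_j=a_j(\xi_{j-1}-\xi_j)$. Our initial values give $\xi_2=\xi$ and $\phi_2=\phi$. At second order,

$$\dot b_2=\mu\mathcal G(b_1-b_2)+F,\qquad b_2(0)=0,$$

where $F$ is the expression in brackets in (16). Applying (13) to the bounded function $b_2$ yields

$$0=\mathcal L_\sigma[\sigma\mathcal Gb_2-\dot b_2]=(\sigma+\mu)\mathcal L_\sigma[\mathcal Gb_2]-\mu\mathcal L_\sigma[\mathcal Gb_1]-\mathcal L_\sigma[F].$$

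Taking the inner product with $n$ proves (16). □

### C. Necessary and sufficient conditions

**Theorem 3.** *Suppose that a servo satisfying (5) is not $d$-failing for some $d>0$. Then $G(s)=g(s)I$ for a scalar function $g$. If the servo is linear, there is $\tau\ge0$ such that $\tau\dot w+w=u$ for every input.*

*Proof.* **Step 1): Isotropy of $G$.** Take the part of (16) that is bilinear in $(c,c')$, and let $\lambda\to0$. Then $\Phi_\lambda\to I$ pointwise and boundedly, and the term containing $\mathcal H$ is $O(\lambda)$. With $c'=c$, dominated convergence gives

$$n\cdot\mathcal L_\sigma[F]=0\quad\text{for all }n\perp c,\qquad F=c\times\mathcal G(\Phi_\mu c)-\mathcal G(c\times\Phi_\mu c).\tag{17}$$

By (10) and (11),

$$F=\sum_k(c^\times G_k-G_kc^\times)(-R_\mu)^ke^{-R_\mu t}M_\mu c+\text{fast}.$$

The fast part contributes to (17) a function $\Xi(\mu,\sigma)$ that is analytic at $(0,0)$.

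Suppose that $G_m$, with $m\ge1$, is the first nonscalar coefficient. Set $\sigma=\rho\mu$, with $\rho>0$ fixed. As $\mu\to0$, (17) becomes

$$0=\Xi(\mu,\rho\mu)+(-1)^m\mu^{m-1}\frac{n\cdot(c\times G_mc)}{1+\rho}+O(\mu^m).$$

The coefficient of $\mu^{m-1}$ in $\Xi(\mu,\rho\mu)$ is a polynomial in $\rho$. It cannot cancel a nonzero multiple of $1/(1+\rho)$ for all $\rho>0$. Hence $n\cdot(c\times G_mc)=0$ whenever $n\perp c$. Thus $c\times G_mc=0$ for every $c$, and $G_m$ is scalar, a contradiction.

**Step 2): Isotropy of the initialization.** From now on, let the servo be linear. For small $\sigma>0$, the equation $s=\sigma g(s)$ has a positive root $s_\sigma=\sigma+O(\sigma^2)$, and these roots fill an interval. The Laplace transform of (12) at $s_\sigma$ gives

$$\mathcal L_\sigma[F]=Y^{-1}\hat F(s_\sigma),\qquad Y=I+\sigma\hat X(s_\sigma).\tag{18}$$

Since $G$ is scalar, the function in (17) is $F=c\times X(t)c$. Thus (17) says that $Y^{-1}(c\times Yc)$ is parallel to $c$. The vector $c\times Yc$ is then both parallel and orthogonal to $Yc$, so it vanishes. Hence $Y$ is scalar for all small $\sigma$. It follows that $X(t)=\chi(t)I$ and $\Phi_a=\varphi_aI$ for scalar functions $\chi$ and $\varphi_a$.

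**Step 3): The order of the servo.** In (16), take $c,c',n$ to be the standard basis. By (18) and the uniqueness of Laplace transforms,

$$\varphi_\lambda\dot\varphi_\mu-\varphi_\mu\dot\varphi_\lambda=(\lambda-\mu)\,\mathcal G[\varphi_\lambda\varphi_\mu].\tag{19}$$

Put $p(s)=s/g(s)=\sum_{k\ge1}p_ks^k$, with $p_1=1$. The slow exponents $s,s'$ of $\varphi_\lambda,\varphi_\mu$ satisfy $p(s)=-\lambda$ and $p(s')=-\mu$. Comparing the coefficients of $e^{(s+s')t}$ in (19) gives

$$s'-s=\big(p(s')-p(s)\big)\,g(s+s')$$

for all small negative $s,s'$. Letting $s'\to s$ gives $p'(s)=p(2s)/(2s)$, that is, $kp_k=2^{k-1}p_k$. Thus $p_k=0$ for $k\ge3$, and $g(s)=1/(1+\tau s)$. Since $A$ is Hurwitz, $\tau\ge0$.

**Step 4): The initial transient.** Put $\psi=\tau\dot\chi+\chi$. Then $(\tau\frac d{dt}+1)\mathcal Gu=u+\psi\,u(0)$, and so $\tau\ddot\varphi_a+\dot\varphi_a=-a(\varphi_a+\psi)$. Applying $\tau\frac d{dt}+1$ to (19) leaves

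$$\psi\cdot(\lambda\varphi_\mu-\mu\varphi_\lambda-\lambda+\mu)=0.$$

For $\lambda\ne\mu$, the second factor has a nonzero limit as $t\to\infty$. The analytic function $\psi$ therefore vanishes identically. □

**Theorem 4.** *Let a linear servo satisfy (5) and start at rest, and let $d>0$. The servo is $d$-synchronizing if and only if it is a lag with $4\tau d\le1$. In every other case it is $d$-failing.*

*Proof. Sufficiency:* This follows from Theorem 1.

*Necessity:* If the servo is not $d$-failing, Theorem 3 gives $\tau\dot w+w=u$. The condition $w(0)=0$ excludes $\tau=0$, so the servo is a lag. Theorem 2 then gives $4\tau d\le1$. □

**Remark 2.** *The failing topology depends on the servo, and we give no bound on its size or on the measure of the failing set. Nonlinear servos with isotropic linearizations are not classified. The negative results concern the command (1) with the sign rule, and they do not exclude other protocols.*

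## VII. Examples

We apply the results to bodies with Euler's equations $J\dot\omega=J\omega\times\omega+\Gamma$, where $J$ is the inertia matrix and $\Gamma$ the torque. All bodies start at rest, and $k>0$.

*Case 1: Proportional-derivative control.* The torque $\Gamma=-k(\omega-2u)$ gives

$$J\dot w=2Jw\times w-k(w-u),\qquad G(s)=(I+sJ/k)^{-1}.$$

If $J$ is not scalar, Theorem 3 shows that this servo is $d$-failing for all $k,d>0$. If $J=J_0I$, it is a lag with $\tau=J_0/k$. It is then $d$-synchronizing exactly when $k\ge4J_0d$.

*Case 2: Backstepping.* With known inertia and exact feedforward of $\dot u$, the torque can impose $\frac d{dt}(w-u)=-k(w-u)$. Then

$$w(t)=u(t)-e^{-kt}u(0).$$

This servo is linear and starts at rest, but it is not a lag. By Theorem 4, it is $d$-failing for all $k,d>0$, although its tracking error decays exponentially.

*Case 3: Dynamic surface control* [12]. The command is filtered by $\tau\dot v+v=u$, and the torque imposes $\frac d{dt}(w-v)=-k(w-v)$. With the customary initialization $v(0)=u(0)$, we have

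$$X(t)=(e^{-t/\tau}-e^{-kt})I.$$

Unless $k\tau=1$, this servo is not a lag, and it is $d$-failing for every $d>0$.

With $v(0)=0$ instead, we have $w=v$, and the servo is a lag. Theorem 1 then gives global synchronization for arbitrary known inertias whenever $4\tau_id_i\le1$. The extension suggested in Remark 6 of [1] is therefore valid in this form, and invalid in the form of Case 2.

## VIII. Conclusions

We have determined which stable finite-dimensional linear rate servos, with unit static gain and starting at rest, preserve the global synchronization theorem for the multiplicative quaternion protocol. They are exactly the isotropic first-order lags that are at least critically damped at the largest degree. Every other such servo, and every nonlinear servo in our class with an anisotropic linearization, loses even almost global synchronization on some quasi-strongly connected topology. The classification of isotropic nonlinear servos, servos with delays, and the size of the smallest failing network remain open.
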